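# Topological Secure Aggregation with Keys Dealt Before the Topology Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** In topological secure aggregation (TSA), each user broadcasts once and must learn the sum of its neighbors' inputs and nothing more about them. Zhang et al. showed that on rings, prisms and complete graphs of degree $d$, one key symbol per user and $d$ in total suffice per input symbol. Their keys are computed from the graph. We ask what is needed when the keys are dealt first and the graph is announced afterwards.

For $d\ge3$, we answer this for linear schemes with communication rate one, on regular graphs of large girth from which a well-separated set of users may be absent. As the network size and then the girth grow, the optimal individual and source key rates tend to $d-1$ and $2d-2$. Achievability holds over large prime fields, and the converse over every finite field. If no user may be absent, these rates are within one symbol of the linear optimum in characteristic not dividing $d$.

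For the class of all $d$-regular graphs on many users, every scheme with communication rate one, linear or not, has individual key rate above $d/4$. Communication rate $O(\sqrt d)$ brings the individual key rate down to $O(\sqrt d)$.

## I. Introduction

Federated learning [1] combines locally trained models, and secure aggregation [2] hides each model from the party that combines them. In decentralized learning, every user combines the models of its neighbors in a communication graph. This graph is often drawn afresh for each round, whereas secret keys are best distributed in advance.

Zhao and Sun [3] found the information-theoretic cost of secure summation at a server. Zhang et al. [4] formulated TSA for neighborhood sums. They obtained communication, individual key and source key rates $(1,1,d)$ on several $d$-regular graphs, by taking the keys from the kernel of a diagonally modulated adjacency matrix. Later work treats rings with pairwise keys [5] and fully connected networks with dropouts [6]. In these works the network is known when the keys are designed.

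Keys for a task chosen later have been studied for pairwise and conference key agreement [7], [8], for secure groupcast [9], and for one sum over a selected set of users [10]. The last is the closest problem to ours. There, each message serves one receiver. In TSA, one broadcast serves $d$ receivers whose sums overlap, so the cancellation conditions are coupled across the whole network.

We study TSA when the dealer knows only a class of possible graphs. We are not aware of earlier results on this problem. Conference keys give a baseline of $d(d-1)$ key symbols per user at communication rate one (Example 2). On graphs of large girth and over large prime fields, we reduce this to about $d-1$ and prove a converse for linear schemes. We also show that longer broadcasts can replace key storage, a tradeoff that does not occur in the rate region of [4].

*Notation.* $[n]=\{1,\dots,n\}$ and $X_{\mathcal A}=(X_i)_{i\in\mathcal A}$. The neighbor set of $k$ is $\mathcal N_k$, and $\mathcal N[k]=\mathcal N_k\cup\{k\}$. The $e_k$ are the standard basis vectors. Entropies are in $q$-ary units. The girth of a graph is the length of its shortest cycle.

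## II. Problem Formulation

There are $K$ users with independent uniform inputs $W_k\in\mathbb F_q^L$. A dealer draws a source key $Z_\Sigma$ of $L_{Z_\Sigma}$ symbols, independently of the inputs. It gives User $k$ a function $Z_k$ of $Z_\Sigma$ with $L_Z$ symbols. The dealer knows only a class $\mathfrak G$ of graphs.

**Communication protocol.** A graph $G\in\mathfrak G$, chosen independently of the keys and inputs, is announced. Each user $k$ of $G$ broadcasts to $\mathcal N_k$ a message $X_k$ of $L_X$ symbols. The message is a function of $(W_k,Z_k)$, and this function may depend on $G$. The keys are used once.

**Goal and security model.** For every $G\in\mathfrak G$ and every user $k$ of $G$, we impose the conditions of [4]:
$$H\Big(\sum_{i\in\mathcal N_k}W_i\,\Big|\,X_{\mathcal N_k},W_k,Z_k\Big)=0,\qquad I\Big(X_{\mathcal N_k};W_{\mathcal N_k}\,\Big|\sum_{i\in\mathcal N_k}W_i,W_k,Z_k\Big)=0.\tag{1}$$
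The rates are $(R_X,R_Z,R_{Z_\Sigma})=(L_X,L_Z,L_{Z_\Sigma})/L$. A scheme is *linear* if $Z_\Sigma$ is uniform and all keys and messages are $\mathbb F_q$-linear.

**Topology classes.** Let $g\ge5$. Graphs are simple and need not be connected.

- $\mathfrak G_{K,d}$ contains all $d$-regular graphs on $[K]$.
- $\mathfrak G_{K,d,g}$ contains those of girth at least $g$.
- $\mathfrak G^+_{K,d,g}$ contains all graphs $G-T$, where $G\in\mathfrak G_{K,d,g}$ and $T$ is a possibly empty set of users at pairwise distance at least $g$ in $G$. The users in $T$ are *absent*, and this is announced with the graph.

The following lemma turns (1) into conditions on the keys.

**Lemma 1.** *Let $G$ have no isolated vertex.*

*(a) Let $X_k=(W_k+S_k,P_k)$, where the mask $S_k$ and the helper $P_k$ are functions of $Z_k$. Then (1) holds if, for every $k$,*
$$H\Big(\sum_{i\in\mathcal N_k}S_i\,\Big|\,Z_k,P_{\mathcal N_k}\Big)=0,\qquad H(S_{\mathcal N_k}\mid Z_k,P_{\mathcal N_k})=(|\mathcal N_k|-1)L.\tag{2}$$

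*(b) Every scheme with $R_X=1$ yields masks that satisfy (2) with no helpers. If the scheme is linear, so are the masks.*

*Proof.* (a) Recovery is immediate. Given $(Z_k,P_{\mathcal N_k})$, the masks $S_{\mathcal N_k}$ are uniform among the tuples with a known sum, independently of the inputs. Hence the law of the received messages depends on $W_{\mathcal N_k}$ only through its sum.

(b) For a fixed key, $W_i\mapsto X_i$ is injective, since a neighbor of $i$ must detect a change in $W_i$ alone. As $L_X=L$, it is a bijection. Thus $W_i=f_i(X_i,Z_i)$ for some $f_i$, and $X_{\mathcal N_k}$ is uniform and independent of $(W_k,Z_\Sigma)$.

Put $S_i=-f_i(0,Z_i)$ and condition on $X_{\mathcal N_k}=0$, $W_k=0$. This preserves the law of the keys and gives $W_{\mathcal N_k}=-S_{\mathcal N_k}$. By recovery, $Z_k$ determines the sum of these masks. By security, given $Z_k$ they are uniform among the tuples with that sum. ∎

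For a linear scheme, let $V$ be the space of linear forms in $Z_\Sigma$, and let $U_k\subseteq V$ be the subspace known to User $k$. A mask consists of forms $z_k^1,\dots,z_k^L\in U_k$. Without helpers, (2) becomes:

- **[Recovery]** $\sum_{i\in\mathcal N_k}z_i^l\in U_k$ for all $l\in[L]$.
- **[Security]** The forms $z_i^l$, for $i\in\mathcal N_k$ and $l\in[L]$, span $(|\mathcal N_k|-1)L$ dimensions in $V/U_k$.

## III. Main Results

Fix $d\ge3$.

**Theorem 1.** *(a) There is a constant $C_d$ such that, for all sufficiently large $g$, every $K$, and all sufficiently large primes $q$, a linear scheme for $\mathfrak G^+_{K,d,g}$ achieves*
$$(R_X,R_Z,R_{Z_\Sigma})=\big(1,\ d-1+C_d/g,\ 2d-2+C_d/g\big).$$
*For every $K$ and all sufficiently large primes $q$, a linear scheme for $\mathfrak G_{K,d,5}$ achieves $(1,2d-2,3d-3)$.*

*(b) Fix $g$ and let $K\to\infty$ through even integers. Every linear scheme for $\mathfrak G^+_{K,d,g}$ with $R_X=1$ satisfies*
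$$R_Z\ge d-1-o(1),\qquad R_{Z_\Sigma}\ge2d-2-o(1),$$
*uniformly in $q$ and $L$.*

*(c) If the characteristic does not divide $d$, then (b) also holds for $\mathfrak G_{K,d,g}$, with both bounds lowered by $\frac{d-1}{d+1}$.*

**Theorem 2.** *Let $1\le s\le d-1$ be an integer. For every $K$ and every finite field, there is a linear scheme for $\mathfrak G_{K,d}$, with some input length $L$, that achieves*
$$R_X=s+1,\qquad R_Z=s+1+\Big\lceil\frac{d-1}{s}\Big\rceil,\qquad R_{Z_\Sigma}=R_Z+dR_X-1.$$

**Theorem 3.** *If $K$ is sufficiently large in terms of $d$ and $dK$ is even, then every scheme for $\mathfrak G_{K,d}$ with $R_X=1$, linear or not, has $R_Z>d/4$.*

Achievability is proved in Section V and the converses in Section VI. We note three consequences.

1) *The linear key rate region.* Consider the pairs $(R_Z,R_{Z_\Sigma})$ for which there is a $g$ such that, for every $K$, a linear scheme over some field serves $\mathfrak G^+_{K,d,g}$ at $R_X=1$. By Theorem 1, the closure of this set is exactly
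$$\{R_Z\ge d-1,\ R_{Z_\Sigma}\ge2d-2\}.$$
As in [4], the optimal rates depend on the degree and not on the network size.

2) *The price of not knowing the graph.* If a regular graph is known, $R_Z=2$ suffices at $R_X=1$. The dealer takes masks of which any $d+1$ are independent, and gives each user its own mask and the sum of its neighbors' masks. The growth with $d$ in Theorems 1(c) and 3 is therefore caused by dealing the keys first.

3) *Communication replaces storage.* Taking $s=\lceil\sqrt{d-1}\rceil$ in Theorem 2 gives $R_X=s+1$ and $R_Z\le2s+1$. For large $d$ this is far below the bound of Theorem 3. No scheme for $\mathfrak G_{K,d}$ then minimizes both $R_X$ and $R_Z$ when $K$ is large.

## IV. Motivating Examples

Let $L=1$, and let $t_1,\dots,t_K\in\mathbb F_q$ be distinct.

**Example 1 (Odd ring in unknown order).** Let $K$ be odd. Take $Z_\Sigma=(N_1,N_2)$ and $Z_k=N_1+t_kN_2$. Once a ring is announced, User $k$ sends $W_k+x_kZ_k$. Modulo $Z_k$ we have $Z_i\equiv(t_i-t_k)N_2$, so recovery requires
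$$\sum_{i\in\mathcal N_k}(t_i-t_k)x_i=0\quad\text{for all }k.$$
This system has an alternating matrix of odd order, and hence a nonzero solution.

Each equation makes two coefficients at ring distance two nonzero multiples of each other. As $K$ is odd, no $x_i$ vanishes, which gives security. Thus one set of keys attains $(1,1,2)$ on every ordering of the ring.

**Example 2 (Conference keys).** We use $d-1$ copies of the keys of [8] for $d$-user conferences secure against one user. Let $V$ consist of the $(d-1)$-tuples of polynomials of degree at most $d$, and let $U_k$ consist of those vanishing at $t_k$. Evaluation at $t_k$ identifies $V/U_k$ with $\mathbb F_q^{d-1}$.

Given $G\in\mathfrak G_{K,d}$, assign to the neighbors $i$ of each $k$ the $d$ vectors $y_{ki}=e_1,\dots,e_{d-1},-\sum_je_j$. By interpolation, there is $z_i\in U_i$ with $z_i(t_k)=y_{ki}$ for all $k\in\mathcal N_i$. Recovery and security both hold, at rates $(1,d(d-1),d^2-1)$.

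In Example 2, a user stores $d-1$ symbols for each neighbor. The next section saves the factor $d$ by solving for all masks jointly, as in Example 1.

## V. Achievable Schemes

### A. The Generic Key Design Framework

Let $G$ have vertex set $\mathcal V\subseteq[K]$ and degrees between $1$ and $d$. In $\mathbb Q^{\mathcal V}$, put
$$a_k=\sum_{i\in\mathcal N_k}e_i,\qquad \ell_k=\operatorname{span}(e_k,a_k).$$
The plane $\ell_k$ contains the $k$-th row of every diagonally modulated adjacency matrix of $G$. For a distinguished user $o$, put $\ell_k^o=\ell_k$ if $k\ne o$, and $\ell_o^o=\operatorname{span}\{e_i:i\in\mathcal N[o]\}$. Call $G$ *$\beta$-sparse* if
$$\sum_k\dim Y_k\le\beta\dim\sum_kY_k\quad\text{for all }o\text{ and all subspaces }Y_k\subseteq\ell_k^o.\tag{3}$$

We use the following characterization of full noncommutative rank. It combines [11, Theorem 1] with the blow-up formula of [12], stated also in [13, Lemma 1.8].

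**Fact.** *Let $\mathcal M$ be a linear space of linear maps between two finite-dimensional spaces over $\mathbb Q$. Suppose that $\dim\sum_{\Theta\in\mathcal M}\Theta(X)\ge\dim X$ for every subspace $X$ of the domain. Then $\mathcal M\otimes\mathbb Q^{r\times r}$ contains an injective map for some $r$, and hence for every multiple of $r$.*

The next lemma is in the spirit of Crawley-Boevey's theorem on maps into a general quiver representation [14].

**Lemma 2.** *Let $\beta>1$ be rational, and let every graph in $\mathfrak G$ be $\beta$-sparse. For all sufficiently large primes $q$, a linear scheme for $\mathfrak G$ achieves $(1,(\beta-1)(d-1),\beta(d-1))$.*

*Proof.* **Secret key design.** Write $\beta=n/c$ with $(d-1)\mid c$. Fix $G$ and $o$. For matrices $B_k\in\mathbb Q^{c\times n}$, define
$$\Theta_B:\bigoplus_k\ell_k^o\otimes\mathbb Q^c\longrightarrow\mathbb Q^{\mathcal V}\otimes\mathbb Q^n$$
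by $y\otimes v\mapsto y\otimes B_k^{\mathsf T}v$ on the $k$-th summand. These maps form a linear space $\mathcal M$.

Given a subspace $X$ of the domain, let $Y_k\subseteq\ell_k^o$ be the smallest subspace such that the $k$-th component of $X$ lies in $Y_k\otimes\mathbb Q^c$. Take one $B_k$ to be a matrix unit and the others zero. The resulting images of $X$ together span $(\sum_kY_k)\otimes\mathbb Q^n$. By (3),
$$n\dim\sum_kY_k\ge c\sum_k\dim Y_k\ge\dim X,$$
so the Fact applies.

Tensoring $\mathcal M$ with $\mathbb Q^{r\times r}$ just replaces $(c,n)$ by $(rc,rn)$. There are finitely many pairs $(G,o)$, so after a common rescaling, each has an injective $\Theta_B$. Injectivity is a Zariski-open condition. Hence one choice of integer matrices $B_k$, all of rank $c$, works for all pairs. It still works modulo every sufficiently large prime $q$.

Set $V=\mathbb F_q^n$, $U_k=\ker B_k$ and $L=c/(d-1)$. These keys have the stated rates and do not depend on the announced graph.

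**Message design.** Given $G$, let
$$\mathcal C=\Big\{z\in V^{\mathcal V}:\ B_kz_k=0\text{ and }B_k\sum_{i\in\mathcal N_k}z_i=0\text{ for all }k\Big\}.$$
Any $z^1,\dots,z^L\in\mathcal C$ define masks that satisfy [Recovery].

**Security.** The transpose of $\Theta_B$ is surjective. In other words, we may prescribe arbitrarily and simultaneously:

- $B_kz_k$ and $B_k\sum_{i\in\mathcal N_k}z_i$ for all $k\ne o$;
- $B_oz_i$ for all $i\in\mathcal N[o]$.

Therefore, as $z$ ranges over $\mathcal C$, the tuple $(B_oz_i)_{i\in\mathcal N_o}$ takes every zero-sum value.

Draw $z^1,\dots,z^L$ independently and uniformly from $\mathcal C$, and omit one neighbor of $o$. The remaining $(|\mathcal N_o|-1)L\le c$ vectors $B_oz_i^l$ are independent and uniform in $\mathbb F_q^c$. They are linearly dependent with probability at most $1/(q-1)$. If $q>K+1$, some draw satisfies [Security] at every $o$. ∎

### B. Sparsity of the Topology Classes

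Theorem 1(a) follows from Lemma 2 and the next lemma. Its proof uses a trace bound on rank, as in [15], and a rescaling to a nearly tight frame, as in [16].

**Lemma 3.** *(a) Every graph in $\mathfrak G_{K,d,5}$ is $3$-sparse.*

*(b) For large $g$, every graph in $\mathfrak G^+_{K,d,g}$ is $(2+O_d(1/g))$-sparse.*

*Proof.* Extend scalars to $\mathbb R$. Fix $o$ and the $Y_k$, and write $Y=\sum_kY_k$ and $w=\sum_k\dim Y_k$. Let $A$ be the adjacency matrix of the underlying regular graph $G$.

(a) The orthogonal projections onto the spaces $\ell_k^o$ sum to
$$F=I+A^2/d+\Pi,$$
where $\Pi$ projects onto the zero-sum vectors supported on $\mathcal N_o$.

Let $u=\xi e_k+y\in\ell_k^o$ be a unit vector, with $y$ supported on $\mathcal N_k$. Put $\eta=(\sum_iy_i)^2/d$. As there are no $3$- or $4$-cycles,
$$\|Au\|^2/d=\xi^2+(1-1/d)\|y\|^2+\eta.$$
If $k=o$, then $\|\Pi u\|^2=\|y\|^2-\eta$. If $k\ne o$, then $\eta=\|y\|^2$ and $\|\Pi u\|^2\le\xi^2+\|y\|^2/d$, because $|\mathcal N_k\cap\mathcal N_o|\le1$. In both cases $u^{\mathsf T}Fu\le3$.

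Let $Q$ be the sum of the orthogonal projections onto the $Y_k$. Then $0\preceq Q\preceq F$ and $\operatorname{tr}Q=w$. Also $\operatorname{tr}Q^2\le\operatorname{tr}(QF)\le3w$. By Cauchy–Schwarz, $w^2\le\operatorname{rank}Q\cdot\operatorname{tr}Q^2\le3w\dim Y$.

(b) *Step 1: a frame inequality in $G$.* Let $\mu$ be the Kesten–McKay measure [17]. It is symmetric, has no atoms, is supported in $[-d,d]$, and its moments count closed walks from a vertex of the $d$-regular tree. By continuity, there is $\tau>0$ with
$$\int\frac{\tau^2}{x^2+\tau^2}\,d\mu(x)=\frac12.$$
Put $R=(A^2+\tau^2I)^{-1/2}$ and $E_k=R\,[\,\tau e_k,\ Ae_k\,]\in\mathbb R^{K\times2}$. Then $\sum_kE_kE_k^{\mathsf T}=I$.

The entries of $E_k^{\mathsf T}E_k$ are the numbers $f(A)_{kk}$ for
$$f(x)=\frac{\tau^2}{x^2+\tau^2},\qquad\frac{\tau x}{x^2+\tau^2},\qquad\frac{x^2}{x^2+\tau^2}.$$
The $\mu$-integrals of these functions are $\frac12$, $0$ and $\frac12$. For a polynomial $f$ of degree less than $g$, the girth condition gives $f(A)_{kk}=\int f\,d\mu$. By Jackson's approximation theorem, each of the three functions is within $O_d(1/g)$ of such a polynomial on $[-d,d]$. Hence
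$$E_k^{\mathsf T}E_k\succeq(\tfrac12-\delta)I_2,\qquad\delta=O_d(1/g).$$

Now take any subspaces $\hat Y_k\subseteq\operatorname{span}(e_k,Ae_k)$. The matrix $E_kE_k^{\mathsf T}$ dominates $\frac12-\delta$ times the projection onto $R\hat Y_k$. Multiply $\sum_kE_kE_k^{\mathsf T}=I$ by the projection onto $R\sum_k\hat Y_k$ and take traces. This gives
$$(\tfrac12-\delta)\sum_k\dim\hat Y_k\le\dim\sum_k\hat Y_k.\tag{4}$$

*Step 2: reduction.* We return to $G-T$, whose degrees are at least $d-1\ge2$. Let $\mathcal I=\{k:Y_k\ne0\}$. Join two members of $\mathcal I$ if their distance in $G$ is at most two. Different components give subspaces with disjoint supports, so we may assume that $\mathcal I$ is connected in this sense.

*Step 3: the case $w<g/2-1$.* For $k\in\mathcal I\setminus\{o\}$, the space $Y_k$ has a basis consisting of $e_k$, or of a vector $v_k=a_k+\alpha_ke_k$, or of both. The $e_k$ are independent. We show that the $v_k$, together with a basis of $Y_o$, are independent too. This gives $w\le2\dim Y$.

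Suppose not. Then, for some nonempty $\mathcal I_0\subseteq\mathcal I\setminus\{o\}$, a combination of $(v_k)_{k\in\mathcal I_0}$ with nonzero coefficients is supported on $\mathcal N[o]$. So no vertex outside $\mathcal I_0\cup\mathcal N[o]$ has exactly one neighbor in $\mathcal I_0$.

Consider the subgraph of $G-T$ formed by the edges meeting $\mathcal I_0\cup\{o\}$. Each of its leaves is attached to $o$. If it were a forest, a vertex $k\in\mathcal I_0$ would have two paths to leaves that share only $k$. Both would pass through $o$, which is impossible. So the subgraph has a cycle. Every edge of the cycle meets $\mathcal I_0\cup\{o\}$, and therefore $g\le2(w+1)$, a contradiction.

*Step 4: the case $w\ge g/2-1$.* Let $T'$ be the set of absent users adjacent in $G$ to $\mathcal I$. We claim that $|T'|\le4w/(g-2)$. This is clear if $|T'|\le1$.

Otherwise, for each $t\in T'$, the set $\mathcal I$ runs from distance $1$ to distance at least $g-1$ from $t$, in steps of at most two. It thus has at least $(g-2)/4$ members at distance less than $g/2$ from $t$. These balls are disjoint and $|\mathcal I|\le w$, which proves the claim.

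For $k\ne o$, lift $Y_k$ to a subspace $\hat Y_k\subseteq\operatorname{span}(e_k,Ae_k)$ of the same dimension, by restoring the absent coordinates. The lifts lie in $Y\oplus\mathbb R^{T'}$. Since $\dim Y_o\le d+1$, inequality (4) gives
$$(\tfrac12-\delta)(w-d-1)\le\dim Y+\frac{4w}{g-2}.$$
Finally, $d+1\le2(d+1)w/(g-2)$, so $\dim Y\ge(\frac12-O_d(1/g))w$. ∎

### C. Helper Symbols: Proof of Theorem 2

We construct keys for a known graph and then show that almost all keys arise from this construction. The use of a Jacobian for this purpose follows feasibility proofs for interference alignment [18]. Put
$$b=\lceil(d-1)/s\rceil,\qquad m=s+b+1,\qquad n=m+d(s+1)-1.$$
We first work over the algebraic closure $\overline{\mathbb F}_q$, with $V=\overline{\mathbb F}_q^{\,n}$.

**Keys for a known graph.** Fix $G\in\mathfrak G_{K,d}$. Each user $k$ has $m-1$ free vectors in $V$: a mask $z_k$, helpers $p_{k1},\dots,p_{ks}$, and $b-1$ spare vectors. Take also free scalars $\lambda_{kij}$ and free $m\times m$ matrices $C_k$. Define
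$$\sigma_k=\sum_{i\in\mathcal N_k}\Big(z_i+\sum_{j=1}^s\lambda_{kij}\,p_{ij}\Big).$$
Let $\mathbf H_k$ be the $n\times m$ matrix whose columns are the free vectors of $k$ and $\sigma_k$, multiplied on the right by $C_k$. Let $U_k$ be its column space.

Call the parameters *good* if, for every $k$, the matrix $C_k$ is invertible and the following $n$ vectors form a basis of $V$: the free vectors of $k$, and the masks and helpers of its neighbors. Good parameters form a nonempty Zariski-open set.

For good parameters, User $k$ knows $\sigma_k$ and hears its neighbors' helpers, so it knows the sum of their masks. The space spanned by $U_k$ and these helpers has dimension $m+ds$. Modulo this space, the masks span $n-m-ds=d-1$ dimensions. These are the conditions (2).

**Almost all keys arise.** We show that the polynomial map from the parameters to $(\mathbf H_k)_{k\in[K]}$ has a surjective differential at some point.

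By König's theorem, applied to the bipartite double cover of $G$, there are permutations $\pi_1,\dots,\pi_d$ with $\mathcal N_k=\{\pi_1(k),\dots,\pi_d(k)\}$. Take $C_k=I$ and generic free vectors. Set $\lambda_{kij}=1$ if $i=\pi_j(k)$, and $\lambda_{kij}=0$ otherwise.

Varying $C_k$ moves each column of $\mathbf H_k$ arbitrarily within $U_k$, so we may work modulo $U_k$. The first $m-1$ columns can be varied freely. It remains to move each $\sigma_k$ arbitrarily modulo $U_k$ while fixing the other columns modulo their key spaces.

To do so, vary the $\lambda_{kij}$, and vary each $p_{ij}$ within $U_i$. At our point, each such variation affects exactly one $\sigma_k$. It therefore suffices that, for every $k$,
$$U_k+\sum_{j=1}^sU_{\pi_j(k)}+\operatorname{span}\{p_{ij}:i\in\mathcal N_k,\ j\in[s]\}=V.\tag{5}$$
The left side contains:

- the $m-1$ free vectors of $k$;
- the $ds$ helpers of its neighbors;
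- the $sb$ masks and spare vectors of $\pi_1(k),\dots,\pi_s(k)$;
- the vector $\sum_{i\in\mathcal N_k}z_i$.

Since $s<d$, these $m+ds+sb\ge n$ vectors can be prescribed independently. So (5) holds for generic free vectors.

A polynomial map between affine spaces whose differential is surjective at a point is dominant. By Chevalley's theorem, the image of the good parameters contains a nonempty open set. Intersect these open sets over all $G\in\mathfrak G_{K,d}$, and choose $(\mathbf H_k)$ in the intersection. These keys serve every $G$.

The finitely many coefficients involved lie in some field $\mathbb F_{q^L}$. Reading its elements as $L$ symbols of $\mathbb F_q$ gives a linear scheme with rates $(s+1,m,n)$. ∎

## VI. Converse

### A. Proof of Theorem 1(b) and (c)

By Lemma 1(b), each admissible graph has linear masks satisfying [Recovery] and [Security]. Let $M=\max_k\dim U_k\le L_Z$. Security at a user attaining this maximum gives
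$$L_{Z_\Sigma}\ge M+(d-1)L.$$
It is therefore enough to bound $M$.

The idea is to view recovery as a system of linear constraints on the masks. Each sender supplies at most $M$ unknowns, and we show that a typical receiver imposes about $(d-1)L$ new constraints. We use the chain-rule argument behind the area theorem of coding theory [19], and the decorrelation of variables by revealing a few of them [20].

**Step 1: a random topology.** Let $K=2n$, and split the users into $n$ *senders* and $n$ *receivers*. For large $n$, there are $d$-regular bipartite graphs with these sides and girth at least $g+2$ [21]. Let $G$ be uniform among them, and order the receivers uniformly at random as $k_0,\dots,k_{n-1}$.

Fix an integer $J\ge1$ and put $J^*=J+J^2$. For each $r\le J^*$, place the neighbors of $k_r$ in $d$ *slots*, in uniformly random order. Let $\mathcal E$ be the event that the senders in these slots are distinct and at pairwise distance at least $g$ in $G-\{k_0,\dots,k_{J^*}\}$.

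This event occurs whenever $k_0,\dots,k_{J^*}$ are at pairwise distance at least $g+2$ in $G$. So $\Pr(\mathcal E)\to1$ as $n\to\infty$. Conditional on $\mathcal E$, the law is invariant under two operations:

- **(S1)** permuting the senders among the slots, and rewiring $G$ accordingly;
- **(S2)** permuting the indices $0,\dots,J^*$ of the receivers, together with their slots.

For (S1), note that a cycle through one of $k_0,\dots,k_{J^*}$ contains a path that avoids them and joins two distinct slot senders. So rewiring keeps the girth at least $g+2$. In the same way, on $\mathcal E$, senders in slots of different receivers are at distance at least $g$ in $G$. Below, $\mathbb E$ denotes expectation conditional on $\mathcal E$.

**Step 2: counting constraints.** For each sender $i$, let $\phi_i$ be an independent uniform element of $U_i$. In this proof, entropies refer to $\phi$ alone, with the graph and the slots fixed. For linear maps $f,f'$ of $\phi$, we have $H(f\mid f')=\dim f(\ker f')$. Put
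$$\psi_k=\sum_{i\in\mathcal N_k}\phi_i\bmod U_k,\qquad\Psi_t=(\psi_{k_r})_{r>t}.$$

Before conditioning on $\mathcal E$, the mean of $H(\psi_{k_0}\mid\Psi_t)$ equals that of $H(\psi_{k_t}\mid\Psi_t)$, and it is nondecreasing in $t$. By the chain rule, these means sum to at most $H(\phi)\le nM$. So the $t$-th is at most $nM/(n-t)$. Consequently,
$$\mathbb E\,H(\psi_{k_0}\mid\Psi_t)\le(1+o(1))M\qquad(t\le J^*).\tag{6}$$

**Step 3: decorrelation.** For $0\le j\le J$, let $T_j$ be the set of senders in the first slots of $k_1,\dots,k_j$, and let $\Phi_j=\phi_{T_j}$. For $J<t\le J^*$, exchanging the indices $0$ and $t$ by (S2) gives
$$\mathbb E\,I(\psi_{k_0};\Phi_J\mid\Psi_t)=\mathbb E\,H(\Phi_J\mid\Psi_t)-\mathbb E\,H(\Phi_J\mid\Psi_{t-1}).$$
These $J^2$ terms sum to at most $JM$. We can therefore fix $t\in(J,J^*]$ such that
$$\mathbb E\,I(\psi_{k_0};\Phi_j\mid\Psi_t)\le M/J\qquad\text{for all }j\le J.\tag{7}$$

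Permuting the slots of $k_0,\dots,k_t$ leaves $\Psi_t$ unchanged. Among these slots, let $b_j$ be the mean entropy of the variable $\phi_i$ in one slot, given $\Psi_t$ and the variables in $j$ other slots. By (S1), the choice of slots does not matter.

The sequence $b_j$ is nonincreasing and lies in $[0,M]$. Hence $\sum_{j=0}^{J-1}(b_j-b_{j+d})\le dM$, and we can fix $j<J$ with $b_j-b_{j+d}\le dM/J$. Write $\mathcal N=\mathcal N_{k_0}$, and put
$$\Delta=\sum_{i\in\mathcal N}H(\phi_i\mid\Psi_t,\Phi_j)-H(\phi_{\mathcal N}\mid\Psi_t,\Phi_j).$$
Then
$$\mathbb E\,\Delta=\sum_{l=0}^{d-1}(b_j-b_{j+l})\le d^2M/J.$$

Let $\mathcal C_1=\ker\Psi_t$ and $\mathcal C_0=\ker(\Psi_t,\Phi_j)$. Write $\bar\phi_i=\phi_i\bmod U_{k_0}$, and for a set $\mathcal D$ of senders put $Q_{\mathcal D}=\sum_{i\in\mathcal D}\bar\phi_i(\mathcal C_0)$.

The space $\phi_{\mathcal N}(\mathcal C_0)$ has codimension $\Delta$ in $\bigoplus_{i\in\mathcal N}\phi_i(\mathcal C_0)$. Adding the coordinates modulo $U_{k_0}$ maps these two spaces onto $\psi_{k_0}(\mathcal C_0)$ and $Q_{\mathcal N}$, respectively. So $\dim Q_{\mathcal N}\le H(\psi_{k_0}\mid\Psi_t)+\Delta$. By (6),
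$$\mathbb E\dim Q_{\mathcal N}\le\big(1+d^2/J+o(1)\big)M.\tag{8}$$

**Step 4: proof of (b).** On $\mathcal E$, the graph $G-T_j$ belongs to $\mathfrak G^+_{K,d,g}$. Take its masks and extend them by zero on $T_j$. By [Recovery], each of the $L$ resulting tuples of sender forms lies in $\mathcal C_0$.

The receiver $k_0$ keeps all its neighbors, so [Security] gives $\dim Q_{\mathcal N}\ge(d-1)L$. In (8), let $n\to\infty$ and then $J\to\infty$. We obtain $M/L\ge d-1-o(1)$. No error term depends on $q$ or $L$.

**Step 5: proof of (c).** Now only the masks of $G$ itself are available, and they lie in $\mathcal C_1$. Let $\mathcal D$ consist of $\mathcal N$ and the sender in the second slot of $k_1$. For $u\in\mathcal D$, put
$$\chi_u=\sum_{i\in\mathcal D\setminus\{u\}}\bar\phi_i.$$
Since $d$ is invertible in the field, $\bar\phi_i=d^{-1}\sum_u\chi_u-\chi_i$ for each $i\in\mathcal D$. Thus [Security] at $k_0$ implies
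$$(d-1)L\le\dim\sum_{u\in\mathcal D}\chi_u(\mathcal C_1).$$

The space $\chi_u(\mathcal C_0)$ lies in $Q_{\mathcal D}$ and has codimension $I(\chi_u;\Phi_j\mid\Psi_t)$ in $\chi_u(\mathcal C_1)$. By (S1) and (7), this codimension has mean at most $M/J$. Therefore
$$(d-1)L\le\mathbb E\dim Q_{\mathcal D}+(d+1)M/J.$$

By (S1) and submodularity of dimension, the mean dimension of $Q_{\mathcal D'}$, for a set of slots $\mathcal D'\subseteq\mathcal D$, is a concave function of $|\mathcal D'|$ that vanishes at zero. Hence
$$\mathbb E\dim Q_{\mathcal D}\le\frac{d+1}{d}\,\mathbb E\dim Q_{\mathcal N}.$$
Apply (8) and take the same limits. This gives
$$\frac ML\ge\frac{d(d-1)}{d+1}-o(1)=d-1-\frac{d-1}{d+1}-o(1).\qquad∎$$

### B. Proof of Theorem 3

We force many users to share a secret, and then adapt the storage bound for conference keys in [8]. For a set $\mathcal A$ of users, let $\kappa_{\mathcal A}$ be the Gács–Körner common part of their keys [22]. This is the finest random variable that is a function of each $Z_i$, $i\in\mathcal A$. Put $h=\lfloor d/2\rfloor$.

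Take any disjoint $h$-sets $\mathcal A,\mathcal A'$ and any user $k$ outside them. Choose further users $u,v$ and a further set $\mathcal D$ of $d-1$ users. Make the following joins:

- each member of $\mathcal A$ to all of $\mathcal D\cup\{u\}$;
- each member of $\mathcal A'$ to all of $\mathcal D\cup\{v\}$;
- $k$ to $u$ and $v$.

This graph has maximum degree $d$, so it is a subgraph of a $d$-regular graph whose size is bounded in terms of $d$. Adding any $d$-regular graph on the remaining users gives a member of $\mathfrak G_{K,d}$. The neighborhoods of the members of $\mathcal A\cup\mathcal A'$ are unchanged.

Take the masks of Lemma 1(b) for this graph. Then $S_u+\sum_{i\in\mathcal D}S_i$ is a function of $\kappa_{\mathcal A}$, and $S_v+\sum_{i\in\mathcal D}S_i$ is a function of $\kappa_{\mathcal A'}$. Since $d\ge3$, their difference $S_u-S_v$ is uniform given $Z_k$. Thus
$$H(\kappa_{\mathcal A}\mid Z_k)+H(\kappa_{\mathcal A'}\mid Z_k)\ge L.\tag{9}$$

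Order all users uniformly at random as $i_1,i_2,\dots$. Write $\kappa_j=\kappa_{\{i_1,\dots,i_j\}}$, and let $\delta_j$ be the mean of $H(\kappa_j\mid Z_{i_{j+1}})$. Averaging (9) gives $\delta_h\ge L/2$. A larger set has a coarser common part, so $\delta_j\ge\delta_h$ for $j\le h$. Also $\delta_1\ge L$, because any two users are adjacent in some admissible graph, where the mask of one is uniform given the key of the other.

Finally, $\kappa_{j+1}$ is a function both of $\kappa_j$ and of $Z_{i_{j+1}}$. Hence
$$H(\kappa_j)-H(\kappa_{j+1})\ge H(\kappa_j\mid Z_{i_{j+1}}).$$
Summing over $j\le h$ and averaging yields
$$L_Z\ge\sum_{j=1}^h\delta_j\ge\frac{h+1}{2}L>\frac d4L.\qquad∎$$

## VII. Conclusion

We studied TSA with keys that must be dealt before the graph is known. For linear schemes at communication rate one, on regular graphs of large girth with well-separated absences, the optimal key rates tend to $d-1$ and $2d-2$. Over all regular graphs, an individual key rate of order at least $d$ is necessary at communication rate one in large networks, while order $\sqrt d$ suffices with longer broadcasts.

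Several questions remain open. Without absences, our linear bounds differ by $\frac{d-1}{d+1}$ in characteristic not dividing $d$. We do not know whether Theorem 1(a) holds in a fixed small characteristic, or whether nonlinear keys can beat Theorem 1(b). We have no matching converse for $R_X>1$.
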